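# Efficient incremental compression and the average-case complexity of NP

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental compression rests on the premise that independent features of data can be extracted one after the other. We ask whether this remains true when encoder and decoder must be circuits of polynomial size. Consider two statistically independent properties of $n$-bit strings, each a product of constraints on disjoint blocks of at most three bits. Suppose that the strings having both properties can always be compressed to a constant multiple of the optimal length plus $n^{1-\epsilon}$ bits. We prove that then, at every input size, either NP/poly is easy on average or coNP has small nondeterministic circuits. Conversely, errorless average-case circuits for NP/poly give compression to within $O(\log n)$ bits of the optimum. Thus, if coNP requires superpolynomial nondeterministic circuits, the premise is equivalent to average-case easiness, up to the difference between erring and errorless heuristics. No cryptographic assumption is used. Under the same two hardness assumptions, we separate Yao's incompressibility entropy from HILL pseudoentropy for a nonuniform source, without oracles or side information.

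## 1. Introduction

A learner that has recognized two unrelated regularities in its data expects to profit from both. Franz, Antonenko and Soletskyi [7] built a theory on this expectation. They call a program $f$ a *feature* of a string $x$ if a *descriptive map* $f'$ produces a *residual* $r=f'(x)$ with $f(r)=x$ and $l(f)+l(r)<l(x)$, where $l$ denotes length. The residual is then compressed in turn. They show that extracting shortest features reaches the Kolmogorov complexity $K(x)$ with a logarithmic loss per step, and that every unbounded Martin-Löf test yields a feature.

The purpose of that theory is speed, but these theorems do not limit the running time of features. Its authors point out that a descriptive map might distort the residual so that the remaining regularities become expensive to exploit [7, Section 6.4]. We study this danger in a very favorable case. There are only two features. Both are known, they are statistically independent, and each acts on blocks of three bits. We merely ask whether there *exist* small circuits that realize both savings.

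The question turns out to be a form of an older one: can a set that is easy to recognize also be compressed efficiently? Goldberg and Sipser [8] saved logarithmically many bits on sufficiently sparse polynomial-time sets. Trevisan, Vadhan and Zuckerman [21] obtained nearly optimal compression when the redundancy is logarithmic. Barak, Shaltiel and Wigderson [1] compared Yao's entropy [23], which is based on compression, with the HILL pseudoentropy [11], which is based on tests. Wee [22] separated the two relative to an oracle, and Hsiao, Lu and Reyzin [14] did so with side information under cryptographic assumptions. Recent work relates compression to next-bit prediction [10, 19]. On the positive side, Hirahara [13] showed that sets in NP can be compressed if NP has errorless average-case algorithms.

The usual sources of hardness do not answer our question. The outputs of a pseudorandom generator resist compression because their regularity cannot be recognized, whereas ours can be checked in linear size. NP-hardness of finding a string with both properties does not suffice either, since the encoder is handed such a string and the circuits may depend arbitrarily on the properties.

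Our contributions are the following.

- If NP/poly is hard on average and coNP is hard for nondeterministic circuits, at the same input sizes, then independent features cannot always be stacked efficiently (Theorem 3.1). Every polynomial-size stack leaves a residual of $n^{1-o(1)}$ bits, which is longer than the optimum by an unbounded factor. With other parameters the factor is $n^{\Omega(1)}$.
- Average-case hardness, in its errorless form, is also necessary for such a failure. This locates the premise of incremental compression between the two standard notions of average-case easiness (Theorem 4.2). The converse direction uses known techniques. The new part is that a weak form of stacking forces average-case easiness unless coNP has small nondeterministic circuits.
- Under the assumptions of the first item, a linear-size randomness test need not yield an efficient feature that removes the deficiency it detects, and the Yao and HILL entropies differ (Corollary 5.1). Not even one-way functions are assumed.

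Chapter 2 explains the idea and fixes the notions. Chapter 3 proves the lower bound, and Chapter 4 the converse. Chapter 5 treats randomness tests and pseudoentropy.

## 2. Main idea, definitions and basic properties

### 2.1 Main idea

**Example.** Let the first property say that $x$ consists of triples $(a,b,\mathrm{NAND}(a,b))$. Let the second say that certain disjoint pairs of positions carry equal bits. Either property is removed by deleting the redundant bits. After the first has been removed, however, the second has become a system of nonlinear equations in the residual.

Our proof treats a compressor as evidence that a set is small. Such evidence can be checked by running the compressor on samples, and we turn it into a proof that a nondeterministic circuit rejects an input $\psi$.

We construct a set $S_\psi$ whose elements are long lists of disguised solutions of a constraint system. The system always has one known solution, and it has many more exactly when $\psi$ is accepted. If $\psi$ is rejected, $S_\psi$ is small. If $\psi$ is accepted, lists made from the known solution look like lists made from random solutions. The latter have high entropy, so no small circuit compresses the former.

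The difficulty is to keep $S_\psi$ small when the disguise is made from an arbitrary hard function in NP. There are three obstacles.

1. The zeros of the function have no witnesses, so one can lie about them. We arrange that, on average, lies add almost nothing to the logarithm of the number of accepted strings (Section 3.2).
2. The ones may have many witnesses. We remove their entropy by hashing (Section 3.3).
3. The instances carry entropy themselves. We generate them from a short seed (Section 3.4).

Several ingredients have earlier sources. The disguise is in the spirit of the hidden-bits proofs of Feige, Lapidot and Shamir [4] and of Kilian and Petrank [17]. Controlling withheld witnesses by their statistics goes back to Feigenbaum and Fortnow [5]. The seeds use the designs of Nisan and Wigderson [20], with random masks as in Dwork and Naor [3]. Kuykendall and Zhandry [18] and Ilango [15] use the idea that an attack on a witness-indistinguishable proof certifies that some statement is false.

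### 2.2 Preliminaries

Logarithms are binary and $H$ denotes Shannon entropy. Circuits consist of NAND gates and constants, and their size counts inputs, gates and outputs. Two random strings are *$(s,\varepsilon)$-indistinguishable* if, for every circuit of size at most $s$, their acceptance probabilities differ by at most $\varepsilon$. A Boolean function $F$ has *nondeterministic size* at most $m$ if some circuit $D$ of size at most $m$ satisfies $F(y)=1\iff\exists w\;D(y,w)=1$. Such a $w$ is a *witness* for $y$.

We use two standard facts.

- *Hoeffding's inequality.* A sum of $N$ independent variables with values in $[0,\ell]$ exceeds its mean by more than $N$ with probability at most $e^{-2N/\ell^2}$. The same holds for deviations below the mean.
- *The leftover hash lemma* [11]. If $\pi$ is uniform on at least $2^{J+d}$ strings and $Z$ is a uniform matrix over $\mathbb F_2$ with $J$ rows, then $(Z,Z\pi)$ is within statistical distance $2^{-d/2}$ of uniform.

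### 2.3 Definitions

**Definition 2.1.** The **deficiency** of a nonempty set $S\subseteq\{0,1\}^n$ is $\delta(S)=n-\log|S|$. An **autoencoder** for $S$ with **residual length** $k$ is a pair of circuits $f':\{0,1\}^n\to\{0,1\}^k$ and $f:\{0,1\}^k\to\{0,1\}^n$ such that $f(f'(x))=x$ for all $x\in S$. Its size is the sum of the two sizes.

A stack of autoencoders is again an autoencoder, so a lower bound for autoencoders covers any number of layers.

**Definition 2.2.** A set $A\subseteq\{0,1\}^n$ is a **local property** if the positions can be partitioned into blocks of at most three so that $A$ is a product of sets of allowed block values, each of cardinality a power of two. Two properties are **independent** if they intersect and
$$|\delta(A\cap B)-\delta(A)-\delta(B)|<1 .$$

This is independence under the uniform distribution, up to a factor of two. Encoding each block separately gives a local property an autoencoder of size $O(n)$ with the optimal residual length $\log|A|$. We call it the *blockwise* autoencoder.

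**Definition 2.3.** Let $F$ range over all functions of nondeterministic size at most $m$.

- $\mathrm{co}(m)$ is the least $s$ such that every $1-F$ has nondeterministic size at most $s$.
- $\mathrm{heur}(m)$ is the least $s$ such that every $F$ is computed by a circuit of size at most $s$ that errs on at most a fraction $1/m$ of the inputs.
- $\mathrm{avg}(m)$ is defined like $\mathrm{heur}(m)$, except that the circuit must answer "don't know" instead of erring.

These functions are nondecreasing and at most $2^{O(m)}$. If $\mathrm{co}$ is polynomially bounded, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ and the polynomial hierarchy collapses [24]. Polynomial bounds on $\mathrm{heur}$ and $\mathrm{avg}$ are the two standard notions of average-case easiness [2], taken for NP/poly. One-way functions secure against circuits imply $\mathrm{heur}(m)=m^{\omega(1)}$ [16], and the converse is open.

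### 2.4 Basic properties

Mild average-case hardness can be amplified. Healy, Vadhan and Viola [12] start from a balanced NP function on $m$ bits on which every circuit of size $s$ errs with probability $1/m^{O(1)}$. They construct an NP function on $m^{O(1)}$ bits on which every circuit of size $s^{\Omega(1)}$ errs with probability at least $1/2-s^{-\Omega(1)}$. Their construction treats each length separately and calls the given verifier $m^{O(1)}$ times, so it applies to nondeterministic circuits. We need it in the following form.

**Lemma 2.1.** *There is a constant $a$ with the following property. If $m$ is large, $\sigma\ge m$ and $\mathrm{heur}(m)>\sigma^a$, then some $F$ of nondeterministic size at most $m^a$ satisfies $|\Pr[F=1]-\frac12|\le1/\sigma$, and uniform elements of $F^{-1}(0)$ and $F^{-1}(1)$ are $(\sigma/2,4/\sigma)$-indistinguishable.*

**Proof.** Let $F_0$ attain $\mathrm{heur}(m)$. Put $F_1(0,y)=F_0(y)$, and put $F_1(1,y)=1$ exactly when $y\ge|F_0^{-1}(1)|$ as a binary number. Then $F_1$ is balanced and has nondeterministic size $O(m)$. Circuits of size $\sigma^a$ err on it with probability above $1/(2m)$. Pad it to $m+1$ inputs and amplify. For a suitable $a$, the resulting $F$ agrees with every circuit of size $\sigma$ with probability at most $\frac12+1/\sigma$.

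Write $\Pr[F=1]=\frac12+\theta$. The constant circuits show that $|\theta|\le1/\sigma$. A circuit that accepts a fraction $d_i$ of $F^{-1}(i)$ agrees with $F$ with probability
$$\tfrac12+\tfrac12(d_1-d_0)+\theta(d_1+d_0-1).$$
Applying the bound to the circuit and to its negation gives $|d_1-d_0|\le4/\sigma$. ∎

Next we show that two local properties can express any circuit. A **network** is a directed acyclic multigraph whose edges are called *wires*. Each node $j$ meets one, two or three wires and has a nonempty set $R_j$ of at most four allowed assignments of bits to them. A **solution** assigns bits to all wires in a way allowed at every node. This is a normal realization in the sense of Forney [6].

A circuit of size $t$ with one output becomes a network of $O(t)$ nodes. We use input nodes with one unconstrained outgoing wire, constant nodes, NAND nodes, nodes that copy one wire to two, and nodes that discard an unused wire. An *accepting* node requires the output wire to carry $1$. Solutions correspond bijectively to accepted inputs.

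**Lemma 2.2.** *Let $S$ be a nonempty set with $\delta(S)\ge1$, decided by a circuit of size $t$. For every $n$ larger than a constant multiple of $t$ there are independent local properties $A,B\subseteq\{0,1\}^n$ and a bijection $S\to A\cap B$ computed in both directions by circuits of size $O(n)$. The blocks and allowed values of $A$ and $B$ can be computed in time polynomial in $n$ from the circuit, $n$ and $\lfloor\delta(S)\rfloor$.*

**Proof.** Let the circuit have $n_0$ inputs and put $g=\lfloor\delta(S)\rfloor$. Build its network, but copy the output to $g$ accepting nodes. There are $h=O(t)$ wires. Consider strings with one bit for each of the $2h$ wire ends. Let $A$ say that the bits at every node are allowed, and let $B$ say that the two ends of every wire agree. Both properties are local, and evaluating the circuit gives the bijection.

Clearly $\delta(B)=h$. An input node contributes nothing to $\delta(A)$, an accepting node contributes $1$, and every other node contributes its number of outgoing wires. Hence $\delta(A)=h-n_0+g$, while $\delta(A\cap B)=2h-n_0+\delta(S)$. So $A$ and $B$ are independent. Finally, pad to length $n$ with positions that are zero in $A$ and unconstrained in $B$. ∎

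## 3. Independent features that cannot be stacked

Throughout this chapter $b$ is a sufficiently large constant, $m$ is sufficiently large, and
$$n\ge m^b,\qquad s\ge n^2,\qquad \mathrm{co}(m)>s^b,\qquad \mathrm{heur}(m)>s^b. \tag{1}$$
In particular $s\le2^{O(m)}$. We write $\mathrm{poly}(m)$ for a quantity bounded by a power of $m$ whose exponent does not depend on $b$. Finitely many such quantities occur, so we may assume that all are at most $\sqrt n$.

Let $F$ be given by Lemma 2.1 with $\sigma=s^2$. Let $D(\psi,w)$ be a circuit of size at most $m$ whose nondeterministic function attains $\mathrm{co}(m)$. Call $\psi$ *accepted* if $D(\psi,w)=1$ for some $w$, and *rejected* otherwise. Put
$$\lambda=2m^a,\qquad G=16m^2\lambda .$$

### 3.1 A network with one solution or many

Consider a circuit with inputs $(\varphi,\varphi',w,\xi)$, where $l(\varphi)=l(\varphi')=l(\psi)$ and $l(\xi)=G$. It accepts if all inputs are zero, or if $\varphi'$ is the bitwise complement of $\varphi$ and $D(\varphi,w)=1$. Fix its network. The number $M$ of nodes satisfies $\lambda\le G\le M=\mathrm{poly}(m)$. Let $v^0$ be the solution with all inputs zero. Neither the network nor $v^0$ depends on $\psi$.

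Given $\psi$, force the input node $\varphi_i$ to be zero if $\psi_i=0$, and force $\varphi'_i$ to be zero if $\psi_i=1$. Denote the resulting sets of allowed assignments by $R_j^\psi\subseteq R_j$, and call their solutions **$\psi$-solutions**. These restrictions permit complementary $\varphi,\varphi'$ only when $\varphi=\psi$. Therefore $v^0$ is always a $\psi$-solution, and it is the only one if $\psi$ is rejected. If $\psi$ is accepted, there are at least $2^G$.

### 3.2 Properties of a single board

We now hide a solution in tables of random inputs of $F$. Let $Q$ be the power of two with $M^4\le Q<2M^4$. Put $\kappa=8\log Q$ and $L=Q^9$. A *label* is an element of $\{0,\dots,Q-1\}$.

A **cell** is a $\kappa$-tuple of inputs of $F$. It is **dark** if $F$ vanishes on all of them, and **light** otherwise. A uniform cell is dark with probability $q=(1+o(1))Q^{-8}$. Conditioning on the values of $F$ and replacing one component at a time shows that
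$$\text{uniform light and uniform dark cells are }(s^2/2,\;4\kappa/s^2)\text{-indistinguishable.} \tag{2}$$
A **key** for a cell consists of the index of a component, a witness for that component, and one arbitrary bit, written in a fixed format of $\lambda$ bits. A dark cell has no key. A light cell has between $2$ and $2^\lambda$ keys.

**Definition 3.1.** A **board** $y$ has a table of cells for each node $j$. The table has $L$ rows, and one column for each assignment of labels to the wires at $j$. Let $t_j$ be its first row containing a dark cell, or $L$ if there is none.

The board is **regular** if, for every $j$, row $t_j$ contains exactly one dark cell. The column of that cell is then denoted by $u_j=(u_{j,e})_e$. A regular board is **clean** if $u_{j,e}\ne u_{j',e}$ for every wire $e$ from $j$ to $j'$.

Rows have between $Q$ and $Q^3$ cells. In a uniform board, the cells following the first dark cell of a table are still independent and uniform. Hence
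$$\Pr[\text{not regular}]\le M\big(Q^3q+(1-q)^L\big)=O(MQ^{-5}). \tag{3}$$
Conditioned on regularity and on $t=(t_j)_j$, the labels $u_{j,e}$ are independent and uniform, by symmetry within each row. There are at most $2M$ wires, so
$$\Pr[\text{regular but not clean}]\le2M/Q. \tag{4}$$

**Definition 3.2.** A **claim** $\gamma=(\alpha,\tau)$ specifies two labels $\alpha_e(0),\alpha_e(1)$ for each wire and a row $\tau_j\in\{0,\dots,L\}$ for each node. For an assignment $\beta$ of bits to the wires at $j$, let $\alpha[j,\beta]$ be the column whose label at $e$ is
$$\alpha_e(\beta_e)\ \text{ if $e$ leaves $j$},\qquad \alpha_e(1-\beta_e)\ \text{ if $e$ enters $j$}.$$
In table $j$ the claim **opens** all rows before $\tau_j$, and all of row $\tau_j$ except the columns $\alpha[j,\beta]$ with $\beta\in R_j$. It opens nothing there if $\tau_j=0$. The **extra cells** for $\psi$ are those that would be opened in addition if each $R_j$ were replaced by $R_j^\psi$. There are at most $m$ of them.

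A **record** for $y$ is a claim together with a key for each opened cell. A **supplement** to it is a key for each extra cell. Let $V_\psi(y)$ be the set of records that have a supplement.

Records and supplements are written in fixed-length formats with unused fields set to zero. A supplement has $m\lambda$ bits. Let $\ell=\mathrm{poly}(m)$, with $\ell\ge m^2$, bound the total length of a board, a record and a supplement. The number $\mathrm{wt}_y(\gamma)$ of records with claim $\gamma$ is the product of the numbers of keys of the opened cells.

Each solution $v$ determines a claim $\gamma^v(y)$. On a regular board, take $\tau=t$ and
$$\alpha_e(v_e)=u_{j,e},\qquad\alpha_e(1-v_e)=u_{j',e}\qquad\text{for each wire $e$ from $j$ to $j'$}. \tag{5}$$
Thus the bit $v_e$ is stored in the order of two labels, and $\alpha[j,v|_j]=u_j$. On any other board, take all labels zero and $\tau_j=t_j-1$. In both cases all opened cells are light. If $v$ is a $\psi$-solution, the extra cells are light too. To *use* $v$ means to make this claim and to choose all keys uniformly and independently.

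The next lemma says that a small circuit cannot tell which solution was used.

**Lemma 3.1 (Hiding).** *Let $y$ be uniform. The number $\mu=\mathbb E\log\mathrm{wt}_y(\gamma^v(y))$ is the same for all solutions $v$. The triples (board, record, supplement) obtained by using two $\psi$-solutions are $(s^2/2,\;8M\kappa/s^2)$-indistinguishable.*

**Proof.** Conditioned on regularity and on $t$, the labels in (5) are independent and uniform for every $v$. On other boards the claim does not involve $v$. So the distribution of the claim does not depend on $v$.

The claim is determined by the pattern of light and dark cells. Given that pattern, every light cell is uniform among light cells. Therefore $\mu$ is the expected number of opened cells times the mean logarithm of the number of keys of a light cell. This proves the first statement.

For two $\psi$-solutions $v$ and $v'$, the experiments coincide on boards that are not regular. Now condition on regularity and on the claim being $(\alpha,\tau)$, an event of equal probability in both experiments. For $v$, this event says precisely that in each table the rows before $\tau_j$ are light, and that row $\tau_j$ is dark exactly in column $\alpha[j,v|_j]$. The cells, each taken with its key if it has been given one, are then independent.

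The two product distributions differ in at most $2M$ cells, namely those in row $\tau_j$ and columns $\alpha[j,v|_j]$ and $\alpha[j,v'|_j]$. These cells are neither opened nor extra, so no key for them is shown. Replace them one at a time and apply (2). ∎

A record can contain a false claim, for instance by stopping in a row without dark cells. But then it shows fewer keys, so there are far fewer such records.

**Lemma 3.2 (Counting records).** *If $\psi$ is rejected and $y$ is uniform, then $\mathbb E\log|V_\psi(y)|\le\mu+1$.*

**Proof.** Put $w_0=\mathrm{wt}_y(\gamma^{v^0}(y))$. We bound the mean of $\Delta=\log(|V_\psi(y)|/w_0)$. Let $P$ be the product of the numbers of keys of all light cells in rows up to and including $t_j$, over all tables. A claim of positive weight has $\tau_j\le t_j$ for all $j$, so its weight is at most $P$. There are $2^{O(M\log M)}$ claims.

If the board is not regular, the cells counted in $P$ but not in $w_0$ lie in two rows of each table. Hence $w_0\ge P\,2^{-2MQ^3\lambda}$ and $\Delta=O(M^2Q^3)$.

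If the board is regular, there are at most four such cells per table. Hence $w_0\ge P\,2^{-4M\lambda}$ and $\Delta=O(M^2)$.

Suppose that the board is clean. A claim of positive weight with $\tau\ne t$ leaves some row $t_j$ entirely unopened, so its weight is at most $P\,2^{1-Q}$. Consider instead a record in $V_\psi(y)$ with $\tau=t$. The dark cell of row $t_j$ is neither opened nor extra. So $u_j=\alpha[j,\beta^j]$ for some $\beta^j\in R_j^\psi$. For a wire $e$ from $j$ to $j'$ this gives
$$\alpha_e(\beta^j_e)=u_{j,e}\ne u_{j',e}=\alpha_e(1-\beta^{j'}_e),$$
and therefore $\beta_e^j=\beta_e^{j'}$. The $\beta^j$ thus form a $\psi$-solution, which must be $v^0$. By (5), the claim is $\gamma^{v^0}(y)$. Consequently $|V_\psi(y)|\le w_0(1+2^{O(M^2)-Q})$ and $\Delta=o(1)$.

Combining these bounds with (3) and (4),
$$\mathbb E\Delta\le O(MQ^{-5})\,O(M^2Q^3)+\frac{2M}{Q}\,O(M^2)+o(1)=o(1).\qquad∎$$

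The **plain strategy** always uses $v^0$. For accepted $\psi$, fix $2^G$ distinct $\psi$-solutions. The **mixed strategy** uses a uniformly random one of them.

**Lemma 3.3.** *If $\psi$ is accepted and $y$ is uniform, the record $\pi$ of the mixed strategy satisfies $H(\pi\mid y)\ge\mu+3G/4$.*

**Proof.** We have $H(\pi\mid y,v)=\mu$. On a clean board the record determines $v$ by (5). So the mutual information of $\pi$ and $v$ given $y$ is at least $G\Pr[\text{clean}]\ge3G/4$. ∎

### 3.3 Removing the entropy of the keys

The gap of $3G/4$ bits is small compared with $\mu$. We subtract $\mu$ by imposing random linear equations on many records at once. The equations do not involve the supplements, which keeps them independent of $\psi$.

Put $d=\ell^3$ and $J=\lfloor d(\mu-2)\rfloor$. Here $J\ge0$, because on a regular board at least $Q-4$ cells are opened.

**Definition 3.3.** A **bundle** is $Y=(y_1,\dots,y_d,Z,\eta)$, where the $y_i$ are boards, $Z$ is a binary matrix with $J$ rows, and $\eta\in\{0,1\}^J$. An **answer** consists of records $\pi_i$ for the $y_i$, with supplements, such that the concatenation $\pi=\pi_1\cdots\pi_d$ satisfies $Z\pi=\eta$. Let $W_\psi(Y)$ be the set of answers.

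Each strategy defines a *planted experiment*. Choose the boards and $Z$ uniformly, apply the strategy independently to each board, and set $\eta=Z\pi$. We extend the strategy to bundles by drawing the answer from its conditional distribution given $Y$ in this experiment. If $Y$ has probability zero there, the strategy *fails* and outputs zeros.

**Lemma 3.4.** *Let $Y$ be a uniform bundle.*

1. *The plain strategy fails with probability at most $s^{-4}$.*
2. *If $\psi$ is rejected, then $\mathbb E\log(1+|W_\psi(Y)|)\le2m\lambda d$.*
3. *If $\psi$ is accepted, the mixed answer has entropy at least $dG/2$ given $Y$. Moreover, the pairs (bundle, answer) of the two strategies are $(s^2/4,\;n^{-2})$-indistinguishable.*

**Proof.** Consider either planted experiment. Given the boards and the solutions used, $\pi$ is uniform on a set. The logarithm of its cardinality is a sum of $d$ independent variables in $[0,\ell]$, each of mean $\mu$. Except with probability $e^{-2\ell}$, this sum is at least $d(\mu-1)\ge J+d$.

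By the leftover hash lemma, the planted bundle is within distance $e^{-2\ell}+2^{-d/2}\le2^{-\ell}$ of uniform. So a uniform bundle with its answer is within $2^{-\ell}$ of the planted experiment. Since $\ell\ge m^2$, we have $2^{-\ell}\le s^{-4}$, which proves statement 1.

For statement 2, let $\Sigma=\sum_i\log|V_\psi(y_i)|$. Averaged over $\eta$, the number of answers is at most $2^{m\lambda d+\Sigma-J}$. By concavity,
$$\mathbb E\log(1+|W_\psi(Y)|)\le1+m\lambda d+\mathbb E\max(\Sigma-J,0).$$
Lemma 3.2 gives $\mathbb E\Sigma-J\le3d+1$, and the standard deviation of $\Sigma$ is at most $\ell\sqrt d\le d$. The right side is therefore at most $m\lambda d+4d+2\le2m\lambda d$.

For statement 3, Lemma 3.3 gives, in the planted experiment,
$$H(\pi\mid Y)\ge d(\mu+3G/4)-J\ge3dG/4 .$$
Passing to a uniform bundle changes this by at most $2^{-\ell}d\ell$, which leaves at least $dG/2$.

Finally, $\eta=Z\pi$ is computed in size $\mathrm{poly}(m)$. Applying Lemma 3.1 to one board at a time shows that the planted experiments are $(s^2/4,\;8dM\kappa/s^2)$-indistinguishable. Passing to uniform bundles adds at most $2s^{-4}$. By (1), the total is below $n^{-2}$. ∎

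### 3.4 Many bundles from a short seed

Lemma 3.4 bounds the mean logarithm of the number of answers. This does not bound the number of pairs (bundle, answer), since bundles are numerous and exceptional ones may have many answers. We therefore admit only few sequences of bundles, and make all of them typical.

Choose a prime $p=\mathrm{poly}(m)$ larger than the lengths of a bundle and of an answer. Pad bundles to $p$ bits with bits that are ignored. A **seed** is an array $z\in\{0,1\}^{\mathbb F_p\times\mathbb F_p}$. For each of the $N=p^5$ polynomials $i$ of degree at most four over $\mathbb F_p$, let $z_i=(z_{x,i(x)})_{x\in\mathbb F_p}$. Two different $z_i$ share at most four positions. Define
$$Y_i(z)=z_i\oplus\rho_i ,$$
where the masks $\rho_i\in\{0,1\}^p$ are supplied by the next lemma.

**Lemma 3.5.** *There are masks such that, for every seed $z$ and every rejected $\psi$,*
$$\sum_i\log\big(1+|W_\psi(Y_i(z))|\big)\le N(2m\lambda d+1).$$

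**Proof.** Choose the masks uniformly. For fixed $z$ and $\psi$, the summands are independent, lie in $[0,p]$, and have mean at most $2m\lambda d$. The inequality fails with probability at most $e^{-2p^3}$. There are at most $2^{p^2+m}$ pairs $(z,\psi)$. ∎

Let $S_\psi$ consist of all sequences of $T$ seeds in which each seed $z$ is followed by answers to all $N$ bundles $Y_i(z)$. Membership is decided by the conjunction of $T$ copies of one circuit of size $\mathrm{poly}(m)$.

Take $T=\lfloor n/m^{c_0}\rfloor$, where the constant $c_0$ is independent of $b$ and so large that $n$ exceeds the multiple of the circuit size required in Lemma 2.2. In particular, elements of $S_\psi$ have length at most $n$, and $NT\le n$. Put
$$k=dGNT/4=4m^2\lambda dNT .$$
Lemma 3.5 gives
$$|S_\psi|\le2^{T(p^2+N(2m\lambda d+1))}\le2^{k/m}\qquad\text{for rejected }\psi. \tag{6}$$

Let $X_\psi$ be obtained by choosing the seeds uniformly and answering all bundles independently with the plain strategy. For accepted $\psi$, define $\widetilde X_\psi$ likewise with the mixed strategy.

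**Lemma 3.6.** *Let $\psi$ be accepted. Every pair $(f',f)$ of total size at most $2s$ and residual length at most $k$ fails to reconstruct $X_\psi$ with probability greater than $1/n$.*

**Proof.** First we show that $X_\psi$ and $\widetilde X_\psi$ are $(3s,1/n)$-indistinguishable. Change the strategy for one of the $NT\le n$ bundles at a time, and consider the step at $Y_i(z)$. By averaging, we may fix the other seeds, the bits of $z$ outside $z_i$, and the random choices used for all other answers.

The bundle $Y_i(z)$ is still uniform. Every bit of the sequence outside its answer now depends on at most four of its bits. So a circuit of size $O(n)$ computes the entire sequence from this bundle and its answer. As $3s+O(n)\le s^2/4$, Lemma 3.4 bounds the advantage in this step by $n^{-2}$.

The condition $f(f'(x))=x$ is checked in size $3s$. If it failed on $X_\psi$ with probability at most $1/n$, it would fail on $\widetilde X_\psi$ with probability at most $2/n$. At most $2^k$ strings satisfy it, so
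$$H(\widetilde X_\psi)\le1+k+\frac2n\cdot n=k+3 .$$
On the other hand, the answers are independent given the seeds, and each bundle is uniform. Lemma 3.4 gives $H(\widetilde X_\psi)\ge NT\cdot dG/2=2k$, a contradiction. ∎

### 3.5 The lower bound

It remains to check a proposed autoencoder without being able to find keys. This is possible because the part of $X_\psi$ that is hard to sample is the same for all $\psi$.

**Theorem 3.1 (Independent features need not stack).** *There is a constant $b$ such that the following holds for all sufficiently large $m$, all $n\ge m^b$ and all $s\ge n^2$. If $\mathrm{co}(m)>s^b$ and $\mathrm{heur}(m)>s^b$, then there are independent local properties $A,B\subseteq\{0,1\}^n$ and an integer $k\ge n/m^b$ such that:*

1. *$\log|A\cap B|\le k/m$, and $K(x)\le2k/m$ for all $x\in A\cap B$.*
2. *Every autoencoder for $A\cap B$ of size at most $s$ has residual length greater than $k$.*
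3. *The blockwise autoencoders of $A$ and $B$ each save more than $k/2$ bits. They are computed in time polynomial in $n$ by programs of length at most $k/m$. In particular, both give features of every $x\in A\cap B$ in the sense of [7].*

**Proof.** Let $\omega$ consist of $T$ uniform seeds, the records chosen by the plain strategy for all their bundles, and a fresh uniform key for every light cell of every board. The distribution of $\omega$ does not depend on $\psi$, because $v^0$, the opened cells and the equations $Z\pi=\eta$ do not. Given $\psi$ and $\omega$, we obtain a sample of $X_\psi$ in time polynomial in $n$ by filling the supplements with the fresh keys.

Draw $s^2$ independent copies of $\omega$. Call a pair $(f',f)$ of total size at most $2s$ and residual length at most $k$ a *candidate*. By Lemma 3.6, for a fixed accepted $\psi$, a fixed candidate reconstructs all $s^2$ samples with probability at most
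$$e^{-s^2/n}\le e^{-s^{3/2}} .$$
There are $2^{m+O(s\log s)}$ choices of $\psi$ and candidate. The probability that the plain strategy fails anywhere is at most $s^2\cdot n\cdot s^{-4}$. We can therefore fix the copies so that

- for every $\psi$, all samples lie in $S_\psi$;
- for accepted $\psi$, no candidate reconstructs all samples.

Build these copies into a nondeterministic circuit that reads $\psi$, guesses a candidate and checks it on all samples. Its size is $s^{O(1)}$, which is at most $s^b$. It outputs $1$ on no accepted $\psi$. Since $\mathrm{co}(m)>s^b$, it cannot output $1$ on all rejected $\psi$. Hence there is a rejected $\psi$ for which no candidate is an autoencoder for $S_\psi$.

This set is nonempty. Its elements have length at least $NTdG=4k$, since a record has at least $G$ bits. So $\delta(S_\psi)\ge1$ by (6). Let $A$ and $B$ be given by Lemma 2.2. An autoencoder for $A\cap B$ of size at most $s$ yields one for $S_\psi$ of size at most $s+O(n)\le2s$ with the same residual length. This proves statement 2.

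The properties are determined by one circuit of size $\mathrm{poly}(m)$ and three numbers of $O(\log n)=O(m)$ bits. For large $b$, the programs that enumerate $A\cap B$ or compute the blockwise autoencoders therefore have length at most $T$. Also $n/m^b\le T\le k/(4m)$. Describing $x$ by its index in $A\cap B$ and using (6) gives statement 1.

Finally, the blockwise autoencoder of $A$ is also an autoencoder for $A\cap B$. By statement 2, $\log|A|>k$. Independence gives
$$\delta(B)>\log|A|-\log|A\cap B|-1>k/2 .$$
The same argument applies to $\delta(A)$, which completes statement 3. ∎

**Corollary 3.1.** *Suppose that $\min\{\mathrm{co}(m),\mathrm{heur}(m)\}$ is not polynomially bounded. Then, for infinitely many $n$, there are independent local properties $A,B\subseteq\{0,1\}^n$ for which residual length at most $k$ requires size $n^{\omega(1)}$. Either of the following can be arranged:*

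1. *$k\ge n^{1-o(1)}$ and $\log|A\cap B|=o(k)$;*
2. *$k\ge n^{\Omega(1)}\,(1+\log|A\cap B|)$.*

**Proof.** For every integer $c>b$ there are arbitrarily large $m$ at which both functions exceed $m^{bc^2}$. Put $s=m^{c^2}$ and let $c$ and $m$ tend to infinity. Apply Theorem 3.1 with $n=m^c$ for the first case and $n=m^{b+1}$ for the second. ∎

The hypothesis holds, for example, if $\mathrm{heur}(m)=m^{\omega(1)}$ and the polynomial hierarchy does not collapse.

## 4. Stacking when NP is easy on average

### 4.1 Compression from heuristics

If NP is easy on average, a hash value of $x$ can serve as its residual. The first part below is a circuit version of Hirahara's argument [13]. The second is standard hashing, as in [16].

**Theorem 4.1.** *Let $S\subseteq\{0,1\}^n$ be a nonempty set whose indicator has nondeterministic size at most $t$.*

1. *If $\mathrm{avg}$ is polynomially bounded, $S$ has an autoencoder of size $t^{O(1)}$ and residual length $\log|S|+O(\log t)$.*
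2. *If $\mathrm{heur}$ is polynomially bounded, a pair of circuits with these bounds reconstructs all but a fraction $1/t$ of $S$.*

**Proof.** For statement 1, let $Z$ range over $j\times n$ binary matrices, where $j=\lceil\log|S|\rceil+2$. The set of pairs $(Z,Zx)$ with $x\in S$ has nondeterministic size $t^{O(1)}$ and density at most $1/4$. Take an errorless heuristic for it and treat "don't know" as acceptance. This gives a circuit of size $t^{O(1)}$ that accepts all these pairs and at most half of all pairs.

Fix $x\in S$. By Yao's hybrid argument [23], some bit $Z_ix$ is predicted from $Z$ and the preceding bits with advantage at least $1/(2j)$. With probability at least $1/(2j)$ over the other rows and the predictor's coins, the advantage over $Z_i$ alone is at least $1/(4j)$. From such a predictor the Goldreich–Levin algorithm [9] recovers $x$ in polynomial time with inverse polynomial probability.

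Guessing $i$, we obtain one randomized circuit that recovers each $x\in S$ from $(Z,Zx)$ with probability at least $t^{-c}$, for some constant $c$. Choose $Z$ and the coins independently $nt^c$ times. A given $x$ is missed by all choices with probability below $2^{-n}$, so some list of choices serves every $x\in S$. The descriptive map tries them all and outputs the index of a successful one together with $Zx$.

For statement 2, take $j=\lceil\log(2t|S|)\rceil$. For each $i\le n$, consider the function of $(Z,u)$ saying that some $x\in S$ has $Zx=u$ and $x_i=1$. Approximate it with error at most $1/(8t^3)$, and use these $n$ circuits as a decoder.

For uniform $Z$ and $x\in S$, another element of $S$ shares the value $Zx$ with probability at most $1/(2t)$. Outside this event, each pair $(Z,u)$ occurs as $(Z,Zx)$ with at most $2^j/|S|\le4t$ times its uniform probability. The total error is at most
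$$\frac1{2t}+4t\cdot\frac{n}{8t^3}\le\frac1t .$$
Fix a best $Z$. ∎

### 4.2 Comparison of the two directions

Say that features **stack optimally** if there is a constant $c$ such that, for all $n\ge2$ and all independent local $A,B\subseteq\{0,1\}^n$, the set $A\cap B$ has an autoencoder of size at most $n^c$ and residual length at most
$$\log|A\cap B|+c\log n .$$
Say that they **stack weakly** if this holds with residual length at most
$$c\log|A\cap B|+c\,n^{1-1/c}.$$

**Theorem 4.2 (Stacking and average-case easiness).** *The following implications hold unconditionally:*
$$\mathrm{avg}(m)\le m^{O(1)}\ \Rightarrow\ \text{optimal stacking}\ \Rightarrow\ \text{weak stacking}\ \Rightarrow\ \min\{\mathrm{co}(m),\mathrm{heur}(m)\}\le m^{O(1)} .$$
*In particular, if $\mathrm{co}(m)=m^{\omega(1)}$, then weak stacking implies $\mathrm{heur}(m)\le m^{O(1)}$.*

**Proof.** The set $A\cap B$ is decided in size $O(n)$, so Theorem 4.1 gives the first implication. The second is immediate.

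For the third, we may assume that $c\ge2$ is an integer. For large $m$, put $n=m^{(b+1)c}$ and $s=n^c$. If both $\mathrm{co}(m)$ and $\mathrm{heur}(m)$ exceeded $s^b$, Theorem 3.1 would provide $A$, $B$ and $k$. Weak stacking would then give residual length at most
$$\frac{ck}{m}+\frac{cn}{m^{b+1}}\le\frac{2ck}{m}\le k,$$
a contradiction. Hence the minimum is at most $m^{b(b+1)c^2}$. ∎

Thus, when $\mathrm{co}(m)=m^{\omega(1)}$, the ability to combine two given features even crudely has far-reaching consequences. It rules out one-way functions secure against circuits. By Theorem 4.1, it also compresses most elements of *every* set in NP/poly to logarithmic precision.

## 5. Relationship to randomness tests and pseudoentropy

A set $S\subseteq\{0,1\}^n$ defines a Martin-Löf test at length $n$, equal to $\lfloor\delta(S)\rfloor$ on $S$ and zero elsewhere. The passage from tests to features in [7, Theorem 5.2] describes a string by its index in an enumeration. For $S=A\cap B$ the test has linear size. Under the hypothesis of Corollary 3.1, no efficient description comes close to the length of that index.

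This can be expressed in terms of entropies [1]. A source has *HILL entropy* at least $h$ if polynomial-size circuits cannot distinguish it from some source of min-entropy $h$. It has *Yao entropy* at least $h$ if polynomial-size pairs with residual length $j$ reconstruct it with probability at most $2^{j-h}$ plus a negligible term.

**Corollary 5.1.** *Suppose that $\min\{\mathrm{co}(m),\mathrm{heur}(m)\}$ is not polynomially bounded. Then, on infinitely many lengths $n$, there is a source of Yao entropy at least $h=n^{1-o(1)}$ and HILL entropy $o(h)$.*

**Proof.** Take $S=A\cap B$, $k$ and $s$ from the first case of Corollary 3.1. There $s=n^{\omega(1)}$ and $\log s\le\log^2n$. Put $s'=\lfloor s^{1/4}\rfloor$.

Suppose that every nonempty subset of $S$ had a pair of size at most $s'$ and residual length at most $k/2$ reconstructing a fraction $1/s'$ of it. Applying this repeatedly to the elements not yet reconstructed covers $S$ with $ns'$ pairs. Trying them all gives an autoencoder of size $O(ns'^2)\le s$ and residual length $k/2+O(\log s)\le k$, a contradiction.

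So some subset has no such pair. Its uniform distribution has Yao entropy at least $k/2$. The test for $S$ always accepts this source, and it accepts any source of min-entropy $\log|S|+1$ with probability at most $1/2$. Hence the HILL entropy is at most $\log|S|+1=o(k)$. ∎

## 6. Discussion

### 6.1 Consequences for incremental algorithms

Take the properties of Corollary 3.1 and remove the first blockwise. The second still accounts for nearly the same number of redundant bits in the residual, and it can still be tested in linear size. Nevertheless, no further layers of polynomial total size remove that redundancy, and the same is true in the other order.

The bound also covers layers chosen separately for each string, provided that they are chosen efficiently. Consider a deterministic polynomial-time algorithm that gives every $x\in A\cap B$ a description shorter than $k$ bits, decodable in polynomial time. Padding the descriptions turns it into a polynomial-size autoencoder, which is impossible. This applies to the algorithms Greedy-ALICE and ALICE of [7] under any polynomial time budget, even if both features are supplied in advance.

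### 6.2 Generality

The results have the following limits.

- Theorem 4.2 falls short of an exact equivalence by the gap between $\mathrm{avg}$ and $\mathrm{heur}$. We also do not know whether the assumption on $\mathrm{co}$ can be removed.
- The hard properties have short descriptions, but they are obtained nonuniformly. The source in Corollary 5.1 is not claimed to be efficiently samplable, or to be uniform on all of $A\cap B$.
- The proved loss is $n^{1-o(1)}$ bits, and not a constant fraction of $n$.
- We do not exclude that individual strings have short fast programs. We exclude a small circuit that finds such programs for all of them.

## 7. Conclusions

Without time bounds, independence is enough for the savings of two features to add up. With polynomial bounds, and provided that coNP is hard for nondeterministic circuits, the same principle essentially amounts to NP being easy on average. This holds already for features acting on three bits at a time. If both hardness assumptions are true, an efficient theory of incremental compression needs a condition on how features interact that is stronger than their independence.
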